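# Beyond Worst-Case Aggregation Error: Regret Bounds When Only the Optimal Path Is Represented Correctly

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning with a state aggregation that is accurate along an optimal policy and may be arbitrarily wrong elsewhere. Existing bounds for optimistic Q-learning pay for the worst cell of the aggregation in every episode. Policy-gradient methods avoid this cost, but their best sample complexity is cubic in the inverse accuracy. We give an efficient model-free algorithm that has neither drawback. With $M$ cells, horizon $H$ and $K$ episodes, its regret is $\tilde O(H^2\sqrt{MK})+2\delta K$, where $\delta$ is an unknown error measured along an optimal policy. When the optimal paths are represented exactly and have a positive gap, the regret is polylogarithmic in $K$ and governed by return gaps. Lower bounds show that the rate $\sqrt{MK}$ and the term $\delta K$ are both necessary.

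## 1 Introduction

A reinforcement learning (RL) agent in a large environment has to treat many situations as the same. The basic model for this is state aggregation, in which state-action pairs are grouped into $M$ cells and the agent learns one value per cell. No practical aggregation is accurate everywhere. Where does it have to be accurate for fast learning to be possible?

Two partial answers are known. Optimistic Q-learning has regret $\tilde O(H^2\sqrt{MK}+\varepsilon HK)$, where $\varepsilon$ is the largest variation of the optimal $Q$-function in *any* cell [5]. One bad cell makes this bound vacuous. Policy-gradient methods with exploration only need the model error to be small *on average under a comparator policy* [1]. The best guarantee in that line of work requires order $\alpha^{-3}$ samples for accuracy $\alpha$ [15], whereas Q-learning requires $\alpha^{-2}$. To our knowledge, it has remained open whether an efficient algorithm can combine this robustness with the optimal rate.

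We show that it can. Our starting point is the observation of Dann, Marinov, Mohri and Zimmert [3] that low regret does not require good behavior in states that optimal policies avoid. They use it to sharpen bounds for correctly specified tabular problems. We apply it to the representation:

> *An agent need not repair a cell whose data contradict each other. If the optimal path is represented correctly, the contradiction shows that the cell can be avoided.*

Think of a warehouse robot whose camera distinguishes the aisles on its best route, while all storage rooms look alike. The robot will never navigate the storage rooms well. It only has to learn to stay out of them.

A two-step example shows the difficulty. Three initial actions give rewards $0,\frac12,0$ and lead to three states with final rewards $\frac34,0,\frac12$, respectively. The last two states share a cell. The first action is optimal and its path is represented exactly, but $\varepsilon=\frac12$, so the bound of [5] is linear in $K$. The average reward of the shared cell depends on how the learner reaches it: playing the third action makes the second look better than the optimum. Our bound for this example is $O(\log^2K)$.

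| | Error measured | Statistical guarantee |
|---|---|---|
| Optimistic Q-learning [5] | in the worst cell | $\tilde O(H^2\sqrt{MK})$ regret |
| Policy gradient [1, 15] | along a comparator | order $\alpha^{-3}$ samples |
| This work | along an optimal policy | $\tilde O(H^2\sqrt{MK})$ regret, order $\alpha^{-2}$ samples |

We make three contributions. First, we define an on-path error $\delta$ and give an algorithm that pays only for $\delta$, without knowing its value or which cells are accurate. Second, we adapt the return-gap analysis of [3] to prove polylogarithmic regret when the optimal paths are represented exactly, whatever happens in the other cells. Finally, we show that the coefficient of $\delta K$, which our algorithm can bring arbitrarily close to one, cannot be a constant below one.

## 2 Problem setting and notation

We consider a layered Markov decision process (MDP) with horizon $H$, a fixed start state $x_1$ and arbitrary state and action spaces. All functions below are assumed measurable. At step $h$, the pair $Z_h=(X_h,A_h)$ generates a reward $R_h\in[0,1]$ with mean $r(Z_h)$ and a state $X_{h+1}\sim P(\cdot\mid Z_h)$ in the next layer. We write $X'$ for a generic next state.

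Let $Q^*$ and $V^*$ be the optimal value functions, $v^*=V^*(x_1)$, and $\operatorname{gap}(x,a)=V^*(x)-Q^*(x,a)$. The remaining reward and the remaining sum of gaps are
$$Y_h=\sum_{t=h}^HR_t,\qquad \Gamma_h=\sum_{t=h}^H\operatorname{gap}(Z_t).$$
Telescoping the Bellman equation shows that, under any policy,
$$\mathbb E[\,Y_h+\Gamma_h\mid\text{history up to }X_h\,]=V^*(X_h).\tag{1}$$

An *aggregation* $\phi$ partitions the state-action pairs into $M$ nonempty cells in total, each contained in one layer. We write $c_h=\phi(Z_h)$. The learner observes only the rewards and, at each step, the map $a\mapsto\phi(X_h,a)$. These observations need not be Markov. In particular, taking states to be histories covers partially observable problems.

Superscripts index episodes. The expected regret is
$$\mathfrak R(K)=Kv^*-\mathbb E\sum_{k=1}^KY_1^k=\mathbb E\sum_{k=1}^K\Gamma_1^k .$$
For a cell $c$, let $\bar q(c)=\sup_{z\in c}Q^*(z)$ and $\operatorname{osc}(c)=\bar q(c)-\inf_{z\in c}Q^*(z)$. We use $\iota=2\log(2MHK)$ and $(t)_+=\max\{t,0\}$. The notation $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides logarithms.

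## 3 Upper bounds with on-path error

Two obstacles prevent the usual analysis of optimistic algorithms from ignoring inaccurate cells.

- **O.1 Drift.** The mixture of states inside a cell changes with the learner's policy. In an inaccurate cell, the update targets need not concentrate around any fixed value, and a running average can lag behind them.
- **O.2 Propagation.** Lowering the value of a suspicious cell lowers the targets of earlier cells, which may then look suspicious too. Errors can grow exponentially in $H$ this way.

We first define the error that remains once both are handled.

**Definition 3.1 (On-path error).** Set $\operatorname{err}(x)=0$ in layer $H+1$. Going backwards through the layers, define
$$\operatorname{err}(c)=\min\Big\{H,\ \operatorname{osc}(c)+\sup_{z\in c}\mathbb E[\operatorname{err}(X')\mid z]\Big\},$$
$$\operatorname{err}(x)=\inf_a\big\{\operatorname{gap}(x,a)+\operatorname{err}(\phi(x,a))\big\}.$$
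The *on-path error* is $\delta=\operatorname{err}(x_1)$.

The recursion adds up the oscillations met by the most favorable policy, when each pair it plays may be exchanged for another pair in the same cell. Cells that this process never enters do not matter. Section 4 shows that the exchange cannot be left out.

**Algorithm 1.** The inputs are $K$ and $\gamma\in(0,1]$. Set $\lambda=\gamma/(6H)$ and $\beta=3H\sqrt\iota$.

Each cell records a one-step target $T_i$ and a realized return $Y_i$ at its $i$-th visit. A *window* is a set of visit numbers $I=\{j2^m+1,\dots,(j+1)2^m\}$ with integers $j,m\ge0$. With $I$ ranging over the completed windows of $c$, define
$$u(c)=\min\Big\{H,\ \min_I\Big(\frac1{|I|}\sum_{i\in I}T_i+\frac{\beta}{\sqrt{|I|}}\Big)\Big\},$$
$$\ell(c)=\max\Big\{0,\ \max_I\Big(\frac1{|I|}\sum_{i\in I}Y_i-\frac{\beta}{\sqrt{|I|}}\Big)\Big\}.$$
An unvisited cell has $u=H$ and $\ell=0$. The *index* of a cell is
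$$U(c)=u(c)-3\lambda\big(\ell(c)-u(c)\big)_+ .$$
In each episode:

1. At every step, play an action that maximizes $U(\phi(X_h,a))$, with a fixed rule for ties. Let $U_h=U(c_h)$ and $U_{H+1}=0$.
2. After the episode, record the target $R_h+U_{h+1}$ and the return $Y_h$ in cell $c_h$, for every $h$.

The algorithm treats noise optimistically and contradictions pessimistically. When the lower estimate $\ell$ exceeds the upper estimate $u$, it subtracts a small fraction of the difference. Two running sums per cell and window length suffice, so it stores $O(M\log K)$ numbers. With $A$ actions, each step takes $O(A+\log K)$ operations.

**Theorem 3.2 (Main result).** For every MDP, aggregation and $\gamma\in(0,1]$, Algorithm 1 satisfies
$$\mathfrak R(K)\le(1+\gamma)\,\delta K+O\Big(H^2\iota\sqrt{MK/\gamma}\Big).$$

**Comparison with existing bounds.** The following proposition relates $\delta$ to earlier measures of error.

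**Proposition 3.3.**

(a) $\delta\le H\max_c\operatorname{osc}(c)$.

(b) Let $\varepsilon(c)=\sup_{z,z'\in c}\big\{|r(z)-r(z')|+H\,\mathrm{TV}(P(\cdot\mid z),P(\cdot\mid z'))\big\}$. For every policy $\pi$, with expected return $v^\pi$,
$$\delta\le v^*-v^\pi+2\,\mathbb E_\pi\sum_{h=1}^H\varepsilon(c_h).$$

(c) Let $\mathcal G$ be a family of cells on each of which $Q^*$ is constant. Suppose that $x_1$, and almost surely the successor of any pair in a cell of $\mathcal G$, has an optimal action whose cell is in $\mathcal G$. Then $\delta=0$.

By (a), Theorem 3.2 with $\gamma=1$ recovers the bound of [5] up to logarithms. Part (b) is the episodic form of the comparator-averaged model error of [1]. For optimal $\pi$, a uniformly chosen episode's policy has expected suboptimality at most $\alpha+4\mathbb E_\pi\sum_h\varepsilon(c_h)$ after $\tilde O(H^4M/\alpha^2)$ episodes. For an arbitrary comparator, the choice $\gamma=\alpha/H$ recovers the earlier order $\alpha^{-3}$. Part (c) gives $\sqrt K$ regret with no condition outside $\mathcal G$ and no Markov assumption on the observations.

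**Regret bound under local smoothness.** The same theorem applies to continuous problems that are regular only at the optimal trajectories.

**Corollary 3.4.** Let the pairs of each layer lie in $[0,1]^D$ with the sup-norm. Let $\mathcal Z_h^*$ be a nonempty set of zero-gap pairs in layer $h$, let $\mathcal X_h^*$ be the set of their states, and let $x_1\in\mathcal X_1^*$. Suppose that for all $z^*=(x^*,a^*)\in\mathcal Z_h^*$ and all $z=(x,a)$ in layer $h$,
$$V^*(x)\le V^*(x^*)+L\|x-x^*\|,\qquad Q^*(z)\ge Q^*(z^*)-L\|z-z^*\|,$$
and, if $h<H$, that $\mathbb E[\operatorname{dist}(X',\mathcal X^*_{h+1})\mid z]\le L\|z-z^*\|$. Then, for fixed $H,L,D$, Algorithm 1 with $\gamma=1$ on a suitable uniform grid has regret $\tilde O(K^{(D+1)/(D+2)})$.

This is the minimax exponent for globally Lipschitz $Q^*$ [12]. Here $Q^*$ and the dynamics may be discontinuous away from the optimal trajectories.

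**Regret bound in terms of return gaps.** For the next result, let the state space be countable and the action set finite. A *path* is a partial trajectory from $x_1$ whose transitions have positive probability. A pair is *on-path* if it ends a path on which every gap, including its own, is zero. Let $\mathcal C^*$ be the set of cells containing an on-path pair. Let $\Delta$ be the infimum of the positive gaps at states of on-path pairs. If there is no such gap, every learner has zero regret, so we exclude this case.

**Definition 3.5 (Return gap of a cell).** For a cell $c$ in layer $h$,
$$\overline{\operatorname{gap}}(c)=\inf\ \max\Big\{\operatorname{gap}(z_h),\ \frac1H\sum_{t=1}^h\operatorname{gap}(z_t)\Big\},$$
where the infimum is over paths $z_1,\dots,z_h$ with $z_h\in c$, and $\inf\varnothing=\infty$.

This is a pathwise version of the return gap of [3]. The two agree for singleton cells outside $\mathcal C^*$ when transitions are deterministic. Every $c\notin\mathcal C^*$ has $\overline{\operatorname{gap}}(c)\ge\Delta/H$.

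**Theorem 3.6.** Suppose that $\Delta>0$ and $\operatorname{err}(c)=0$ for all $c\in\mathcal C^*$. Then Algorithm 1 with $\gamma=1$ satisfies
$$\mathfrak R(K)=O\bigg(\sum_{c\notin\mathcal C^*}\frac{H^3\iota^2}{\overline{\operatorname{gap}}(c)}+\frac{H^5\iota^2\,|\mathcal C^*|}{\Delta}\bigg).$$

The error condition holds, for example, if $\varepsilon(c)=0$ on $\mathcal C^*$. The charge for any other cell depends on its return gap and not on how inaccurate it is.

### 3.1 Regret analysis: from global optimism to on-path optimism

The standard analysis of Q-learning [6, 5] compares every estimate with $Q^*$ and needs approximate optimism in every cell. We separate two statements, of which only the first involves $Q^*$. Let $\kappa_h=(1+3\lambda)^{H+1-h}$, so that $1\le\kappa_h\le e^{\gamma/2}\le1+\gamma$.

**Proposition 3.7 (On-path optimism).** There is an event $\mathcal E$ of probability at least $1-(HK)^{-3}$ on which, at all times and for all cells $c$ and states $x$ in layer $h$,
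$$\ell(c)\le\bar q(c),\qquad U(c)\ge\bar q(c)-\kappa_h\operatorname{err}(c),$$
$$\max_aU(\phi(x,a))\ge V^*(x)-\kappa_h\operatorname{err}(x).$$

Because the penalty has weight $3\lambda\le1/(2H)$, errors grow by at most a constant factor over the whole horizon. This handles O.2. The next proposition shows that this small penalty also pays for arbitrary drift, which handles O.1. Define
$$J=3\iota/\lambda,\qquad\psi(N)=10\beta\sqrt{JN}+4HJ.$$

**Proposition 3.8 (Drift bound).** Let a cell be visited $N\le K$ times, and let $U_i$ be its index at the $i$-th visit. On every run of the algorithm,
$$\sum_{i=1}^N(U_i-Y_i)\le(1+\lambda)\sum_{i=1}^N(T_i-Y_i)+\psi(N).$$

The proof uses that $u-\ell$ never increases, so it passes through at most $J$ geometric scales. While it is positive, the slack $\lambda(T_i-Y_i)$ covers the drift within one scale on average. Once it is negative, the penalty does.

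## 4 Lower bounds

Singleton cells give $\delta=0$. The tabular lower bound $\Omega(\sqrt{H^3SAK})$ for $S$ states per layer and large $K$ [4] reads $\Omega(H\sqrt{MK})$ in our notation. The statistical term of Theorem 3.2 with $\gamma=1$ is therefore optimal in $M$ and $K$ up to logarithms.

One might hope to improve the other term by assuming only that $Q^*$ is constant on the cells that optimal policies visit. This fails.

**Theorem 4.1.** Fix $H\ge3$, $A\ge2$, $\delta_0\in(0,1]$ and $K$. For every learner, there is an MDP with $A$ actions and an aggregation with at most $HA$ cells such that $Q^*$ is constant on every cell visited by an optimal policy, $\delta=\delta_0$, and
$$\mathfrak R(K)\ge\Big(1-\frac1A\Big)\Big(1-\frac{2K}{A^{H-1}}\Big)\delta K .$$

Thus the exchange of pairs in Definition 3.1 is needed. Moreover, no bound of the form $C\delta K+\operatorname{poly}(M,H)K^{1-\Omega(1)}$ can hold with a constant $C<1$.

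## 5 Conclusion

An efficient model-free algorithm attains the $\sqrt{MK}$ rate while paying only for aggregation error along an optimal policy. When optimal paths are represented exactly, return gaps control the cost of all other cells, however inaccurate they are. A factor of $H$ and logarithms separate our statistical term from the lower bound. Our results concern aggregation, and we do not know whether the rate $\alpha^{-2}$ extends to the general linear features treated in [1, 15].

## Appendix A: Related work

Suppressing the values of aliased states so that an agent avoids them goes back to Whitehead and Ballard [14], whose method targets deterministic tasks and has no regret guarantee. The closest guarantees are those of [5] and [1, 15]. We have restated the bound of [5] with $M$ counting cells over all layers. The results of [1, 15] concern discounted problems and also cover linear features. Liu et al. [7] let the model error along a policy grow with its suboptimality, but only up to a small, dimension-dependent fraction of it.

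Letting an adversary choose a pair within each cell is the robust view of aggregation in [10]. One can similarly regard the hidden state as the move of an unobserved opponent. For that harder problem, Tian et al. [13] obtain $K^{2/3}$ regret against the minimax value. Liu et al. [8] recently obtained $\tilde O(H^{3/2}S\sqrt{AK})$ with an exponential-time algorithm. We exploit the additional fact that expected returns from an accurate cell cannot exceed its value.

Clipping is due to [11]. The stopping time at the first suboptimal action and the charging of later visits to return gaps come from [3]. The recursion across layers with factor $1+O(1/H)$ is from [6]. Testing windows of many lengths is standard in nonstationary bandits [2], and smoothness only at the optimum is familiar from global optimization [9]. Fine-grained gap bounds for tabular Q-learning appear in [16]. For singleton cells, Theorem 3.6 replaces their value-function gaps by return gaps and their minimum gap by $\Delta$, at the cost of one logarithm.

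## Appendix B: Proof of the lower bound

**Proof of Theorem 4.1.** Fix a word $w\in[A]^{H-1}$ and let $\eta=A^{1-H}/H$. In layers $h<H$, the state records whether all earlier actions agreed with $w$. In either state, action $w_h$ gives a Bernoulli$(\eta)$ reward and all other actions give $0$. These layers have one cell for each $(h,a)$.

If the whole word was played, the final state gives reward $1$ for every action, and its pairs form one cell. Otherwise the final state is uniform on $y_1,\dots,y_A$. At $y_j$, action $j$ gives reward $1$ and the others give $1-\delta_0$. All pairs at the states $y_j$ form one cell $c^\circ$.

Every state in layer $h$ has $V^*=1+(H-h)\eta$. Hence $Q^*$ is constant on every cell except $c^\circ$, which has oscillation $\delta_0$. The unique optimal action in layer $h<H$ is $w_h$, so optimal policies avoid $c^\circ$. Every cell in layer $H-1$ contains a pair that leads to the states $y_j$. Backward induction gives $\delta=\delta_0$.

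Draw $w$ uniformly. Couple the interaction with a reference interaction in which all rewards before step $H$ are zero and every episode ends at a uniform $y_j$. The two agree until the learner plays $w$ or a Bernoulli reward equals one. The reference interaction is independent of $w$, so it contains $w$ with probability at most $KA^{1-H}$. Some Bernoulli reward equals one with probability at most $KH\eta=KA^{1-H}$.

The expected number of visits to $c^\circ$ is therefore at least $K(1-2KA^{1-H})$. At each visit, $j$ is independent of the learner's observations, so the expected gap is $(1-1/A)\delta_0$. The bound holds on average over $w$, and hence for some $w$. ∎

## Appendix C: Proofs of the upper bounds

### C.1 Three elementary facts

**Ranges.** The definition of the index gives, for any $q$ and any $b\ge0$,
$$\ell\le q\ \text{ and }\ u\ge q-b\quad\Longrightarrow\quad U\ge q-(1+3\lambda)b.\tag{2}$$
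We claim that on every run, all cells in layer $h$ satisfy
$$U\ge H-\kappa_hH.\tag{3}$$
This holds for $U_{H+1}=0$. If it holds in layer $h+1$, then all targets in layer $h$, and hence $u$, are at least $H-\kappa_{h+1}H$. Since $\ell\le H$, (2) with $q=H$ completes the induction. In particular, $u,U\in[-H,H]$, $\ell\in[0,H]$ and $T_i\ge-H$.

**Intervals.** An interval $\{s,\dots,t-1\}$ of $n$ visit numbers is a disjoint union of windows, with at most two of each length. For these windows,
$$\sum_I\sqrt{|I|}\le\frac{2\sqrt n}{1-2^{-1/2}}\le7\sqrt n.$$
All of them are complete before visit $t$. Writing $u_t,\ell_t$ for the estimates at that visit, we get
$$\sum_{i=s}^{t-1}T_i\ge nu_t-7\beta\sqrt n,\qquad\sum_{i=s}^{t-1}Y_i\le n\ell_t+7\beta\sqrt n.\tag{4}$$

**Blocks.** Partition $[-2H,2H]$ using the central class $[-1/K,1/K]$, the positive classes $\big((1+\lambda)^{j-1}/K,\,(1+\lambda)^j/K\big]$ for $j\ge1$, and their negatives. The number of classes needed is at most
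$$2\Big\lceil\frac{\log(2HK)}{\log(1+\lambda)}\Big\rceil+1\le\frac{2\iota}\lambda+3\le J.$$
A monotone sequence in this range therefore splits into at most $J$ *blocks* of consecutive terms, one for each class that it meets.

### C.2 Proof of Proposition 3.7

For $x$ in layer $h$, let $W(x)=V^*(x)-\kappa_h\operatorname{err}(x)$. This function does not depend on the data. Since $\operatorname{err}(x)\in[0,H]$, we have $R+W(X')\in[-2H,H]$.

Let $z_i,R_i,X_i'$ be the pair, reward and next state at the $i$-th visit to a cell $c$, and put
$$\xi_i=R_i+W(X_i')-\mathbb E[R+W(X')\mid z_i].$$
Let $\mathcal E$ be the event that, for every cell and every completed window,
$$\Big|\sum_{i\in I}\xi_i\Big|\le\beta\sqrt{|I|},\qquad\sum_{i\in I}\big(Y_i-\bar q(c)\big)\le\beta\sqrt{|I|}.\tag{5}$$

Successive visits to a cell occur in different episodes, so $\xi_i$ and $Y_i$ are determined before visit $i+1$. Given the history up to $z_i$, the variable $\xi_i$ has mean zero and $Y_i$ has mean at most $Q^*(z_i)\le\bar q(c)$. Set the increments to zero for visits that never occur. By the Azuma–Hoeffding inequality, (5) fails for a given window with probability at most $3e^{-2\iota}$. There are at most $2K$ windows per cell, so
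$$\mathbb P(\mathcal E^c)\le6MKe^{-2\iota}\le(HK)^{-3}.$$

On $\mathcal E$, the first claim $\ell(c)\le\bar q(c)$ follows from (5). In any layer, the second claim implies the third: for each action,
$$U(\phi(x,a))\ge Q^*(x,a)-\kappa_h\operatorname{err}(\phi(x,a))\ge V^*(x)-\kappa_h\big[\operatorname{gap}(x,a)+\operatorname{err}(\phi(x,a))\big],$$
and we take the supremum over $a$.

We prove the second claim by backward induction on the layer. If $\operatorname{err}(c)=H$, it follows from (3). Otherwise, the third claim in layer $h+1$ gives $T_i\ge R_i+W(X_i')$, which also holds for $h=H$. By (5) and $H\ge\bar q(c)$,
$$u(c)\ge\inf_{z\in c}\big\{Q^*(z)-\kappa_{h+1}\mathbb E[\operatorname{err}(X')\mid z]\big\}\ge\bar q(c)-\kappa_{h+1}\operatorname{err}(c).$$
Now apply (2) with $q=\bar q(c)$. ∎

### C.3 Proof of Proposition 3.8

We must show that $\sum_i[U_i+\lambda Y_i-(1+\lambda)T_i]\le\psi(N)$. The sequence $u_i$ is nonincreasing and $\ell_i$ is nondecreasing. Thus $p_i=u_i-\ell_i$ is nonincreasing and lies in $[-2H,H]$. Split it into blocks.

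Fix a block $\{s,\dots,t\}$ and let $n=t-s$. By (4) and $\lambda\le1/6$,
$$\sum_{i=s}^{t-1}\big[(1+\lambda)T_i-\lambda Y_i\big]\ge n(u_t+\lambda p_t)-10\beta\sqrt n.\tag{6}$$
For $i$ in the block, $u_i-u_t\le p_i-p_t$. Therefore
$$U_i-(u_t+\lambda p_t)\le(p_i-p_t)-\lambda p_t-3\lambda(-p_i)_+.\tag{7}$$
There are three cases.

- In a positive class, $p_i-p_t\le\lambda p_t$, so the right side of (7) is at most zero.
- In a negative class, $|p_t|\le(1+\lambda)|p_i|$. Hence $p_i-p_t\le\lambda|p_i|$ and $-\lambda p_t\le2\lambda|p_i|$, and the right side is again at most zero.
- In the central class, the right side is at most $3/K$.

The last visit of each block contributes $U_t+\lambda Y_t-(1+\lambda)T_t\le3H$. Combining (6) and (7), summing over blocks and applying Cauchy–Schwarz bounds the total by
$$10\beta\sqrt{JN}+3HJ+3\le\psi(N).\qquad∎$$

### C.4 Proof of Theorem 3.2

Let $N_c$ be the total number of visits to $c$, and let $S_h=\sum_k(U_h^k-Y_h^k)$, so that $S_{H+1}=0$. A target recorded in layer $h$, minus the corresponding return, equals $U_{h+1}-Y_{h+1}$. Summing Proposition 3.8 over the cells of layer $h$ gives
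$$S_h\le(1+\lambda)S_{h+1}+\sum_{c\text{ in layer }h}\psi(N_c).$$
Since $(1+\lambda)^H\le2$ and $\sum_cN_c=HK$,
$$S_1\le20\beta\sqrt{JMHK}+8HJM=O\Big(H^2\iota\sqrt{MK/\gamma}+H^2\iota M/\gamma\Big).$$
On $\mathcal E$ we have $U_1^k\ge v^*-(1+\gamma)\delta$, and on every run $U_1^k\ge v^*-2H$. Therefore
$$\mathfrak R(K)\le(1+\gamma)\delta K+\mathbb ES_1+2.$$
If $M/\gamma\le K$, then $M/\gamma\le\sqrt{MK/\gamma}$ and the theorem follows. Otherwise it follows from $\mathfrak R(K)\le HK$. ∎

### C.5 Bounds on the on-path error

**Proof of Proposition 3.3.** Parts (a) and (c) follow by backward induction in Definition 3.1. For (a), use $\inf_a\operatorname{gap}(x,a)=0$. For (c), choose an optimal action whose cell is in $\mathcal G$.

For (b), note that $V^*$ and $\operatorname{err}$ take values in $[0,H]$. Hence $\operatorname{osc}(c)\le\varepsilon(c)$, and $\mathbb E[\operatorname{err}(X')\mid z]$ varies by at most $\varepsilon(c)$ over $z\in c$. It follows that
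$$\operatorname{err}(X_h)\le\operatorname{gap}(Z_h)+2\varepsilon(c_h)+\mathbb E[\operatorname{err}(X_{h+1})\mid Z_h].$$
Take expectations under $\pi$, sum over $h$ and use (1). ∎

**Proof of Corollary 3.4.** Take a grid of mesh $\rho$ and let $C_h=4\big((L+1)^{H+1-h}-1\big)$. We show by backward induction that
$$\operatorname{err}(x)\le C_h\big(\operatorname{dist}(x,\mathcal X_h^*)+\rho\big)$$
for $x$ in layer $h$.

Fix $z^*=(x^*,a^*)\in\mathcal Z^*_h$, and put $t=\|x-x^*\|+\rho$ and $c=\phi(x,a^*)$. Every $z\in c$ is within distance $t$ of $z^*$, so $|Q^*(z)-V^*(x^*)|\le Lt$. Thus $\operatorname{osc}(c)\le2Lt$ and $\operatorname{gap}(x,a^*)\le2Lt$. By induction, $\mathbb E[\operatorname{err}(X')\mid z]\le C_{h+1}(Lt+\rho)$, where both sides vanish for $h=H$. Hence
$$\operatorname{err}(x)\le\big(4L+(L+1)C_{h+1}\big)t=C_ht.$$
Taking the infimum over $z^*$ proves the claim.

We conclude that $\delta\le C_1\rho$, while $M\le H\lceil1/\rho\rceil^D$. Apply Theorem 3.2 with $\rho=K^{-1/(D+2)}$. ∎

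### C.6 Proof of Theorem 3.6

**A potential that switches at the first mistake.** Within an episode, let $B$ be the first step with a positive gap, with $B=\infty$ if there is none. That gap is at least $\Delta$, so
$$\sum_k\mathbb P(B^k\le H)\le\mathfrak R(K)/\Delta.\tag{8}$$
Let $E_h=U_h-V^*(X_h)$, $\theta=\Delta/(8H^2)$ and $\theta_h=(H+1-h)\theta$. Define
$$\Psi_h=\begin{cases}\Gamma_h+(E_h-\theta_h)_+&\text{if }B\ge h,\\ \Gamma_h+E_h&\text{if }B<h.\end{cases}$$
Then $\Psi_1\ge\Gamma_1$ and $\Psi_{H+1}=0$.

If $c\in\mathcal C^*$, then $\operatorname{err}(c)=0$. Hence $Q^*\equiv\bar q(c)$ on $c$, and $\operatorname{err}(X')=0$ almost surely after every pair in $c$. Also $\operatorname{err}(x_1)=0$. On $\mathcal E$, Proposition 3.7 therefore gives three facts.

1. For $c\in\mathcal C^*$, we have $\ell(c)\le\bar q(c)\le U(c)\le u(c)$, and so $U(c)=u(c)$.
2. $E_1\ge0$, and $E_{h+1}\ge0$ whenever $c_h\in\mathcal C^*$.
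3. $\Psi_h\le\Gamma_h+E_h$. Indeed, if $B\ge h$, then $h=1$ or $c_{h-1}\in\mathcal C^*$, so $E_h\ge0$.

**Cells in $\mathcal C^*$.** Work on $\mathcal E$. Fix $c\in\mathcal C^*$ in layer $h$ and write $q=\bar q(c)$. Let $E_i'$ be the value of $E_{h+1}$ in the episode of the $i$-th visit, so that $T_i-q=E_i'+\xi_i$. By Fact 1, the sequence $p_i=(U_i-q-\theta_h)_+$ is nonincreasing and lies in $[0,H]$. Split it into blocks. The central block has sum at most $1$.

For any other block $\{s,\dots,t\}$, with $n=t-s$, we have $\sum_{i=s}^tp_i\le H+(1+\lambda)np_t$. Inequalities (4) and (5), applied to the same windows, give
$$n(u_t-q)\le\sum_{i=s}^{t-1}E_i'+14\beta\sqrt n.$$
Here $p_t=u_t-q-\theta_h$ and $\theta_h=\theta_{h+1}+\theta$. Since $14\beta\sqrt n-\theta n\le49\beta^2/\theta$, we obtain
$$np_t\le\sum_{i=s}^{t-1}(E_i'-\theta_{h+1})_++49\beta^2/\theta.$$
Summing over blocks,
$$\sum_ip_i\le(1+\lambda)\sum_i(E_i'-\theta_{h+1})_++F,\qquad F=J\big(60\beta^2/\theta+2H\big).\tag{9}$$

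In the episode of the $i$-th visit,
$$\Psi_h\le\Gamma_{h+1}+p_i+\theta_h\mathbf 1\{B\le H\}.$$
If $B>h$, this holds because the gap at step $h$ is zero. If $B\le h$, it follows from Fact 3 and $\Gamma_h+E_h=\Gamma_{h+1}+U_i-q$. By Fact 2, we also have $\Gamma_{h+1}+(E_{h+1}-\theta_{h+1})_+\le\Psi_{h+1}$. Together with (9) and $\Gamma_{h+1}\ge0$, these give
$$\sum_{k:\,c_h^k=c}\Psi_h^k\le\sum_{k:\,c_h^k=c}\Big[(1+\lambda)\Psi_{h+1}^k+\theta_h\mathbf 1\{B^k\le H\}\Big]+F.\tag{10}$$

**Cells outside $\mathcal C^*$.** Fix a reachable $c\notin\mathcal C^*$ in layer $h$. Every visit has $B\le h$, so $\Psi_{h+1}=\Gamma_{h+1}+E_{h+1}$. The event $\{c_h=c\}$ is determined by the history up to $X_h$. By (1), for $t\in\{h,h+1\}$,
$$\mathbb E\big[\mathbf 1\{c_h=c\}(U_t-Y_t)\big]=\mathbb E\big[\mathbf 1\{c_h=c\}(\Gamma_t+E_t)\big].$$
Taking expectations in Proposition 3.8 therefore yields
$$\mathbb E\sum_{k:\,c_h^k=c}(\Gamma_h^k+E_h^k)\le(1+\lambda)\,\mathbb E\sum_{k:\,c_h^k=c}\Psi_{h+1}^k+\mathbb E\psi(N_c).\tag{11}$$
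On $\mathcal E$, Fact 3 bounds $\Psi_h^k$ by the summand on the left.

**Combining the layers.** Add (10) and (11) over the cells of layer $h$. All per-episode quantities are $O(H^2)$ in absolute value, so $\mathcal E^c$ contributes $O(H^2K)\,\mathbb P(\mathcal E^c)=O(1/H)$ per layer. Unroll the resulting recursion for $\mathbb E\sum_k\Psi_h^k$. Using $(1+\lambda)^H\le2$, $\sum_h\theta_h\le\Delta/8$ and (8), we get
$$\mathfrak R(K)\le\tfrac14\mathfrak R(K)+2|\mathcal C^*|F+2\sum_{c\notin\mathcal C^*}\mathbb E\psi(N_c)+O(1),\tag{12}$$
where the sum includes only reachable cells.

**Charging visits to return gaps.** Every episode satisfies
$$\sum_h\overline{\operatorname{gap}}(c_h)\le\sum_h\big(\operatorname{gap}(Z_h)+\Gamma_1/H\big)=2\Gamma_1.$$
Hence $\sum_c\overline{\operatorname{gap}}(c)\,\mathbb EN_c\le2\mathfrak R(K)$, again summing over reachable cells. For $c\notin\mathcal C^*$, the AM–GM inequality gives
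$$2\psi(N_c)\le\tfrac18\,\overline{\operatorname{gap}}(c)N_c+\frac{800\beta^2J}{\overline{\operatorname{gap}}(c)}+8HJ.$$
The first terms add up to at most $\frac14\mathfrak R(K)$ in expectation. The last term is dominated by the middle one, because $\overline{\operatorname{gap}}(c)\le H$ for reachable cells.

Finally, $\beta^2J=162H^3\iota^2$ for $\gamma=1$, and $F=O(H^5\iota^2/\Delta)$ because $\Delta\le H$. Substituting in (12) and moving $\frac12\mathfrak R(K)$ to the left proves the theorem. ∎
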